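# Local Stationarity with Martingale Errors for Time-Inhomogeneous Nonlinear Autoregressions: A Construction and Two Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieve theory of Ding and Zhou for the autoregression $X_{i,n}=m(i/n,X_{i-1,n})+\epsilon_{i,n}$ assumes that the series is a filter of i.i.d. innovations, that the filter is Lipschitz in rescaled time in $L^q$ with $q>2$, and that the errors are martingale differences for the same innovations. We ask when these requirements are compatible, allowing arbitrary innovations and filters that depend on $n$. For Gaussian errors they are compatible whenever $m$ is bounded with three bounded derivatives, flattens at infinity and has a critical point at every time. The slope of $m$ may be arbitrarily large. For $m(t,x)=5t+4\cos(2\pi tx)$, a function from their simulations, they are incompatible for all martingale errors, under a moment bound and a mild non-degeneracy condition. The best Hölder exponent is then exactly $1/q$. Finally, when each Gaussian error must be independent of the earlier innovations, we find the optimal modulus of continuity for smooth, bounded, non-degenerate $m$. It is sharp up to constants, except in one boundary case where we find the exponent.

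## 1 Introduction

Asymptotic theory for non-stationary time series often starts by writing the data as a slowly varying function of independent inputs. For a series defined by a nonlinear recursion, this starting point is an implicit assumption on the regression function.

Consider the time-inhomogeneous autoregression
$$X_{i,n}=m(i/n,X_{i-1,n})+\epsilon_{i,n},\qquad i=1,\dots,n. \tag{1.1}$$
It is the one-lag autoregressive case of the model of Ding and Zhou [4]. Their estimation and inference results (Theorems 3.2 and 4.1–4.4 there) assume that, for some i.i.d. sequence $\{\eta_i\}$ with $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ and some $q>2$,
$$X_{i,n}=G(i/n,\mathcal F_i),\qquad \mathbb E(\epsilon_{i,n}\mid\mathcal F_{i-1})=0,\qquad \|G(t,\mathcal F_0)-G(s,\mathcal F_0)\|_q\le C|t-s|. \tag{1.2}$$
The errors must have a similar filter, and the physical dependence measures must decay.

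One aim of [4] is to avoid structural assumptions on $m$. However, its only criterion for a nonlinear recursion to have such a filter (Example 2.2 there) is contraction, which for additive i.i.d. errors reads $\sup|m_x|<1$. The innovations are not observed and can be chosen freely. We study how far this freedom extends the scope of the theory.

Section 1.1 reviews earlier work and Section 1.2 describes our results.

### 1.1 Some related results

The framework goes back to Wu [15] and Zhou and Wu [16]. Lipschitz filters for nonlinear recursions are obtained in [16] and by Dahlhaus, Richter and Wu [3] under contraction in $L^q$. Vogt [14] treats bounded $m$ whose slope is sufficiently small outside a compact set, and obtains a stationary approximation with a moment of some positive order. These works use the noise of the given recursion as innovations.

Truquet [13] defines local stationarity through finite-dimensional distributions and proves it in total variation under a Doeblin-type condition. This does not produce a filter. The closest work is that of Doukhan and Truquet [6]. They show that the natural innovations of an ergodic autoregression can be unsuitable for physical dependence arguments, while regeneration gives other innovations with geometrically decaying dependence. Regeneration by itself does not give the Lipschitz property in (1.2).

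To our knowledge, earlier work gives neither a construction satisfying all of (1.2) for strongly expanding $m$ nor a lower bound on the time regularity of (1.1) that holds for every choice of innovations. The later paper [5] weakens the martingale condition to a mean-zero condition given the covariates. Our lower bounds concern the condition in [4].

### 1.2 Overview of our results and novelties

The contributions are as follows.

1. With Gaussian errors, (1.2) holds with a pathwise Lipschitz filter and geometric dependence, provided that $m$ is smooth and bounded, $m_x$ vanishes at infinity, and each $m(t,\cdot)$ has a critical point (Theorem 3.1). These conditions are natural for the mapped sieves of [4].
2. Flatness at infinity cannot be removed. For the first regression function simulated in [4], and for a variant with bounded derivatives, no choice of innovations and non-degenerate martingale errors gives a Hölder exponent above $1/q$. This exponent is attained (Theorem 4.1).
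3. If each Gaussian error is independent of the earlier innovations, as in any iterated random function, then for smooth, bounded, non-degenerate $m$ the optimal exponent is $\min(1,\kappa/q)$. Here $\kappa\ge1$ is determined by the moment Lyapunov function of $m$ (Theorem 4.2).

The martingale condition drives all three results. It says that the random curve $t\mapsto G(t,\mathcal F_i)$ has the image under $m$ of the previous curve as its conditional mean. By Jensen's inequality, noise cannot on average undo the folds that $m$ creates, and this gives Theorem 4.1. The construction moves the unavoidable variation to places where $m$ is flat. Its main difficulty is to do so without changing the law of the series.

Several tools are borrowed: coupling from the past [12], simultaneous coupling by shared random points [1], truncated variation [10], and a divergence equation of the kind used by Moser [11]. The exponent $\kappa$ is familiar from Kesten [8] and Goldie [7]. Eigenfunctions like ours appear in the study of two-point motions by Baxendale and Stroock [2].

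Section 2 gives the definitions, Section 3 the construction and Section 4 the lower bounds. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 The models and assumptions

Fix $q>2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The constants $c,C>0$ may change from line to line. We set $m(t,\cdot)=m(0,\cdot)$ for $t<0$ and $m(t,\cdot)=m(1,\cdot)$ for $t>1$.

Since (1.1) links the times $i/n$ and $(i-1)/n$, we allow the filter to depend on $n$, with constants that do not. The value $n=\infty$, with $1/\infty=0$, describes the stationary approximations.

**Definition 2.1.** A *representation of size* $n\le\infty$ consists of i.i.d. random elements $\eta_i$ and a measurable $G$ such that $X_i(t)=G(t,\mathcal F_i)$ lies in $L^q$ for every real $t$. Its errors are
$$\epsilon_i(t)=X_i(t)-m\big(t,X_{i-1}(t-1/n)\big).$$
We call it

1. *admissible* if $\mathbb E(\epsilon_i(t)\mid\mathcal F_{i-1})=0$ for all $t$;
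2. *Gaussian* if, for all $t$, $\{X_i(t+i/n)\}_{i\in\mathbb Z}$ is a Markov chain with transition laws $\mathcal N(m(t+i/n,x),1)$;
3. *conditionally Gaussian* if, for all $t$, $\epsilon_i(t)$ is standard normal and independent of $\mathcal F_{i-1}$.

For finite $n$, the array $X_{i,n}=X_i(i/n)$ solves (1.1). A Gaussian representation reproduces the law of the Gaussian autoregression exactly. The third property implies the first two. A Gaussian representation generated by a recursion $X_i(t)=R(t,X_{i-1}(t-1/n),\eta_i)$ is conditionally Gaussian, whatever $R$ and $\eta_i$ are.

The physical dependence measure is $\delta(j,q)=\sup_t\|G(t,\mathcal F_0)-G(t,\mathcal F_{0,j})\|_q$, where $\mathcal F_{0,j}$ is $\mathcal F_0$ with $\eta_{-j}$ replaced by an independent copy.

**Assumption S.** The function $m$ is $C^3$ on $[0,1]\times\mathbb R$, and $m$ and its partial derivatives up to order three are bounded.

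We fix $B\ge\max(1,\sup|m|)$ and $\lambda\ge\max(1,\sup|m_x|)$, and put $I=[-B,B]$.

**Assumption F.** We have $\sup_t|m_x(t,x)|\to0$ as $|x|\to\infty$, and $m_x(t,\cdot)$ has a zero for every $t$.

**Example 2.1 (Mapped smooth functions).** As in [4], write $m(t,x)=\widetilde m(t,\mathsf y(x))$, where $\mathsf y:\mathbb R\to(0,1)$ is the algebraic or the logarithmic mapping. If $\widetilde m\in C^3([0,1]^2)$, then Assumption S and the first half of Assumption F hold. The second half follows from Rolle's theorem if $\widetilde m(t,0)=\widetilde m(t,1)$. This is automatic when $m(t,\cdot)\in L^2(\mathbb R)$, the space in which the mapped bases of [4] are orthonormal.

## 3 Lipschitz representations on the unbounded domain

**Theorem 3.1.** *Suppose Assumptions S and F hold. There are i.i.d. innovations and, for every $n\le\infty$, an admissible Gaussian representation $G_n$ such that, almost surely, for all $s$ and $t$,*
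$$|G_n(t,\mathcal F_0)-G_n(s,\mathcal F_0)|\le C|t-s|,\qquad |G_n(t,\mathcal F_0)-G_\infty(t,\mathcal F_0)|\le C/n .$$
*Moreover, $\delta(j,q)\le C\varrho^j$. The constants $C$ and $\varrho<1$ are non-random and independent of $n$. The same bounds hold for the errors.*

**Remark 3.1.** Assumptions 2.1(1) and 2.2 of [4] therefore hold for all these Gaussian autoregressions, for every $q$ and every polynomial decay rate. We do not examine the other hypotheses of [4], such as its eigenvalue condition, and we do not use its theorems. We do not know whether the critical point is needed, or whether the result extends to several lags.

## 4 Lower bounds on the time regularity

### 4.1 Arbitrary martingale errors

For $t\in[0,1]$ let
$$m(t,x)=5t+4\cos\big(2\pi\nu(t)x\big),\qquad\text{where }\nu(t)=t\ \text{ or }\ \nu\equiv1. \tag{4.1}$$
The first choice is the regression function of design (1) in [4, Section 5.2]. The second satisfies every hypothesis of Theorem 3.1 except flatness at infinity.

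**Theorem 4.1.** *Let $m$ be given by (4.1).*

*(1) Given $M,p_0>0$, there are $c>0$ and $n_0$ with the following property. Suppose an admissible representation of finite size $n\ge n_0$ satisfies*
$$\max_{1\le i\le n}\|X_{i,n}\|_q\le M,\qquad \mathbb P\big(\operatorname{dist}(X_{n-1,n},\mathbb Z)\le 1/9\big)\ge p_0. \tag{4.2}$$
*Then*
$$\max_{1\le j<n}\big\|G\big(\tfrac{j+1}n,\mathcal F_0\big)-G\big(\tfrac jn,\mathcal F_0\big)\big\|_q\ge c\,n^{-1/q}.$$

*(2) There are conditionally Gaussian representations $G_n$ that satisfy (4.2) and $\|G_n(t,\mathcal F_0)-G_n(s,\mathcal F_0)\|_q\le C|t-s|^{1/q}$, with constants independent of $n$.*

*(3) Let $\psi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one on $[-R,R]$, so that Theorem 3.1 applies to $m\psi$. Suppose admissible Gaussian representations for $m\psi$ satisfy (1.2) with one constant $C$ for all $n$. Then $C\ge c\exp(R^2/8)$ for large $R$, where $c$ depends only on $q$.*

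**Remark 4.1.** Condition (1.2) would bound the maximum in part (1) by $C/n$, so it fails. The errors may be heteroscedastic and non-Gaussian, and the martingale property is used only at the times $j/n$. The second condition in (4.2) holds as soon as the design density is bounded below, uniformly in $n$, near one integer.

### 4.2 Conditionally Gaussian errors

Fix $t\in[0,1]$ and write $f=m(t,\cdot)$ and $\dot f=m_t(t,\cdot)$. For the stationary chain with transition laws $\mathcal N(f(x),1)$, define
$$\rho_p=\lim_{k\to\infty}\Big(\mathbb E\prod_{i=1}^k|f'(X_i)|^p\Big)^{1/k},\qquad \kappa=\inf\{p\ge1:\rho_p\ge1\}\in[1,\infty].$$
The limit exists by Lemma B.6. We assume that
$$\dot f\ \text{ is not a constant multiple of }\ 1-f'\ \text{ on }\ \{f'\ne0\}. \tag{4.3}$$
This excludes families such as $f(x-bt)+bt$, for which changing $t$ only translates the series. For $t+h\in[0,1]$ put
$$\mathcal W(h)=\inf\mathbb E|X_0(t+h)-X_0(t)|^q,$$
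where the infimum is over all conditionally Gaussian representations of size $\infty$.

**Theorem 4.2.** *Suppose Assumption S and (4.3) hold. If $\rho_1\ne1$, then as $h\to0$,*
$$\mathcal W(h)\asymp\begin{cases}|h|^q,&q<\kappa,\\ |h|^q\log(1/|h|),&q=\kappa,\\ |h|^\kappa,&q>\kappa.\end{cases}$$
*If $\rho_1=1$, then $\mathcal W(h)=|h|^{1+o(1)}$.*

**Remark 4.2.** The lower bounds use only that the pair $(X_i(t),X_i(t+h))$ is stationary and that each coordinate has the correct conditional law given the past of both. Under (1.2), these properties hold for any weak limit of conditionally Gaussian representations as $n\to\infty$. By Fatou's lemma, such representations cannot satisfy (1.2) uniformly in $n$ when $q\ge\kappa$.

**Example 4.1.** Let $m(t,x)=(1+t)\exp(-x^2/2)\cos(\nu x)$ with a large constant $\nu$. Assumptions S and F and condition (4.3) hold. Also $\rho_1\ge\min_{|\mu|\le2}\int|f'(x)|\varphi(x-\mu)\,dx>1$. Hence no iterated random function that generates this chain has Hölder exponent above $1/q$. Yet (1.2) holds, by Theorem 3.1.

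## A Technical proofs

### A.1 The construction: proof of Theorem 3.1

Each $\eta_i$ is a vector of independent standard normal variables, from which we also read the uniform variables and coins needed below.

A *block* of length $N$ takes parameters $\mathbf t\in[0,1]^N$ and an *input* $z\in I$. It produces $X_1,\dots,X_N$, where $X_i$ depends only on the parameters, the input and $\eta_1,\dots,\eta_i$. Put $\mu_1=z$, $\mu_{i+1}=m(t_i,X_i)$ and $\epsilon_i=X_i-\mu_i$, and call $\mu_{N+1}$ the *output*. We require that

- **(B1)** $\epsilon_1,\dots,\epsilon_N$ are i.i.d. standard normal;
- **(B2)** $\mathbb E(\epsilon_i\mid\eta_1,\dots,\eta_{i-1})=0$;
- **(B3)** each $X_i$ is Lipschitz in the parameters and the input, with a non-random constant.

A *plain step* adds a fresh standard normal variable to the current mean. We first build a block that contracts inputs near a reference value, and then a block that contracts all of $I$.

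**Lemma A.1 (Local block).** *For every $\gamma>0$ there are $k$, $a_0>0$ and a block of length $k+1$ with an additional parameter $\bar z\in I$, defined for $|z-\bar z|\le a_0$, whose output is a $\gamma$-Lipschitz function of $z$.*

**Proof.** Let $F=F(\mathbf t,z,e)$ be the value of $\mu_{k+1}$ when the first $k$ errors are $e\in\mathbb R^k$. Write $\varphi_F=\varphi(y-F)$. Let $\mathbb E_e$ and $\mathbb E_\zeta$ denote standard Gaussian averages over $e$ and over an auxiliary $\zeta\in\mathbb R^k$. For a function $g$ of $(\mathbf t,z,e,\zeta,y)$, define
$$[g]=\sup\,|m_x(t_{k+1},y)\,g|\,/\,\varphi_F .$$
Put $\beta=\gamma/14$. All cutoffs below are smooth, compactly supported and $[0,1]$-valued. By Lemma B.2, there are smooth compactly supported densities $\chi(t_{k+1},\cdot)$ with $[\chi]$ arbitrarily small.

**Step one. Approximate the effect of the input.** By Lemma B.3, we can fix $k$ so that $v=\mathbb E_e(\varphi_F\partial_zF)/\mathbb E_e\varphi_F$ satisfies $[\varphi_Fv]\le\beta$.

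We have $\partial_zF=\prod_{i\le k}m_x(t_i,X_i)$ and $|X_i-e_i|\le B$. Hence $m_x(t_{k+1},y)\partial_zF\to0$ uniformly as $|(e,y)|\to\infty$. Choose a cutoff $\psi_1(y)$ and then a cutoff $\psi_2(e)$, equal to one on sets so large that
$$[(1-\psi_1\psi_2)\varphi_F\partial_zF]\le\beta,\qquad [\psi_1\varphi_F\tilde v]\le2\beta,\qquad\text{where }\ \tilde v=\frac{\mathbb E_e(\psi_2\varphi_F\partial_zF)}{\mathbb E_e(\psi_2\varphi_F)}.$$
Put $R_0=\psi_1\psi_2\varphi_F(\partial_zF-\tilde v)$ and $R=R_0-\chi_1\int R_0\,dy$, with a density $\chi_1$ such that $[\chi_1\int R_0\,dy]\le\beta$. Then $R$ is $C^2$ and compactly supported in $(e,y)$, and
$$\mathbb E_eR=0,\qquad\int R\,dy=0,\qquad[\varphi_F\partial_zF-R]\le4\beta. \tag{A.1}$$

**Step two. Introduce a hidden rotation.** Lemma B.4 gives $C^2$ functions $g_1,\dots,g_k$, compactly supported in $(e,y)$, such that
$$\sum_j(\partial_{e_j}g_j-e_jg_j)=R,\qquad\int g_j\,dy=0 .$$
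Take a smooth, odd, compactly supported $\sigma$ with $\mathbb E\,\zeta_1\sigma(\zeta_1)=\mathbb E\,\sigma'(\zeta_1)=1$. Take a cutoff $\omega$ such that $\omega(e_j^2+\zeta_j^2)=1$ on the support of $\sigma(\zeta_j)g_j$ for each $j$. Define
$$\Gamma=\sum_j\sigma(\zeta_j)g_j,\qquad \mathcal D=\sum_j\omega(e_j^2+\zeta_j^2)\,(\zeta_j\partial_{e_j}-e_j\partial_{\zeta_j}).$$
The flow of $\mathcal D$ rotates each pair $(e_j,\zeta_j)$ separately, through an angle that depends only on its radius. It has bounded speed and preserves the Gaussian law. The terms of $\mathcal D\Gamma$ with two different indices have zero mean by oddness. Therefore
$$\mathbb E_\zeta\Gamma=0,\qquad\mathbb E_\zeta\mathcal DF=0,\qquad\mathbb E_\zeta\mathcal D\Gamma=R. \tag{A.2}$$

Choose $K\ge1$ with $|\partial_y\Gamma|\le K\varphi(|y|+B)/4$. Since $\mathcal DF$ is bounded, we can then choose a cutoff $\psi_3(y)$ and a density $\chi_2$ such that
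$$K[(1-\psi_3)\varphi_F\mathcal DF]\le\beta,\qquad K[\chi_2\mathcal DF]\le\beta. \tag{A.3}$$
Put
$$\Delta=R-\mathcal D\Gamma+K\Big(\psi_3\varphi_F-\chi_2\int\psi_3\varphi_F\,dy\Big)\mathcal DF .$$
The functions $\Gamma$, $\mathcal D\Gamma$ and $\Delta$ are bounded, have bounded first derivatives and have compact support in $y$. Both $\Gamma$ and $\Delta$ have zero $\zeta$-mean and zero $y$-integral. Choose $a_0$ with $a_0|\partial_y\Delta|\le\varphi(|y|+B)/4$.

**Step three. Define the block.** Let $a=z-\bar z$. For $j\le k$, read a standard normal pair from $\eta_j$ and move it along the flow for time $Ka$. Call the result $(e_j,\zeta_j)$ and set $\epsilon_j=e_j$. Let $X_{k+1}$ be the quantile, at a uniform level read from $\eta_{k+1}$, of
$$\mathcal H(y)=\Phi\big(y-F(\mathbf t,z,e)\big)+K^{-1}\Gamma(\mathbf t,\bar z,e,\zeta,y)+a\,\Delta(\mathbf t,\bar z,e,\zeta,y).$$
We have $\partial_y\mathcal H\ge\varphi_F/2$. By Lemma B.1, $\mathcal H$ is a distribution function with mean $F$, and (B3) holds. For $j\le k$, the error $e_j$ is a centred function of $\eta_j$, so (B2) holds. Finally, $(e,\zeta)$ is standard normal and $\mathbb E_\zeta\mathcal H=\Phi(y-F)$, which gives (B1).

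**Step four. Verify the contraction.** With the innovations and $\bar z$ fixed,
$$-\frac{d\mathcal H}{dz}=\varphi_F(\partial_zF+K\mathcal DF)-\mathcal D\Gamma-\Delta-aK\mathcal D\Delta .$$
Drop the last term and replace $\bar z$ by $z$ in $\mathcal D\Gamma+\Delta$. This changes the right side by $O(|a|)$, and only for $y$ in a fixed compact set. What remains is
$$(\varphi_F\partial_zF-R)+K(1-\psi_3)\varphi_F\mathcal DF+K\chi_2\,\mathcal DF\int\psi_3\varphi_F\,dy .$$
Its seminorm is at most $6\beta$ by (A.1) and (A.3). After decreasing $a_0$, we have $[d\mathcal H/dz]\le7\beta$. Since $dX_{k+1}/dz=-(d\mathcal H/dz)/\partial_y\mathcal H$, the derivative of the output is at most $14\beta=\gamma$ in absolute value. ∎

**Lemma A.2 (Global block).** *There is a block whose output is a $1/(2\lambda)$-Lipschitz function of $z\in I$.*

**Proof.** Take the local block with $\gamma=1/(2\lambda)$. Its *reference output* is the output obtained from the same innovations with input $\bar z$. It lies within $\gamma a_0$ of the actual output.

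**Step one. Construct two laws with mean $\mu$.** Let $e$ now be a scalar standard normal variable. Since $2\,\mathbb P(|e|>1/2)>1$, there is a smooth $\Psi:\mathbb R\to[0,2]$ that vanishes on $[-1/2,1/2]$, equals one outside a compact set and has $\mathbb E\Psi(e)=1$. Choose $M$ with $2B|m_x|\le a_0$ for $|x|\ge M$.

Choose a smooth odd $\Theta$ with $\Theta'>B|\Psi'|$, $\Theta(1/2)\ge M+2B$, and $\Theta(x)=x$ for large $|x|$. It suffices to start with a steep line and continue with small positive slope until the diagonal is reached. Put
$$Q(\mu,e)=\Theta(e)+\mu\Psi(e),\qquad\mu\in I.$$
Then $\mathbb EQ(\mu,e)=\mu$. If $Q(\mu,e)\ne\Theta(e)$, the two points lie in the same half of $\{|x|\ge M\}$ and differ by at most $2B$. Hence
$$|m(t,Q(\mu,e))-m(t,\Theta(e))|\le a_0. \tag{A.4}$$
The map $Q(\mu,\cdot)$ is an increasing diffeomorphism, equal to $\mu+e$ for large $|e|$. So $Q(\mu,e)$ has density $\varphi(y-\mu)\ell(\mu,y)$, where $\ell$ is smooth, equals one for large $|y|$, and satisfies $1/A\le\ell\le A$ for some $A\ge1$.

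For $0\le\pi\le1/(2A)$, the density $\varphi(y-\mu)(1-\pi\ell)/(1-\pi)$ also has mean $\mu$. Let $Q^c(\pi,\mu,e)$ be its quantile at level $\Phi(e)$. By Lemma B.1, $Q^c$ is uniformly Lipschitz in $(\pi,\mu)$. In particular $|Q^c-\mu-e|\le C_1\pi$. Fix $\pi_0\in(0,1/(2A)]$ with $\lambda C_1\pi_0\le a_0/2$, and an integer $L\ge2A/\pi_0$.

**Step two. Define the block.** Read from $\eta_1$ an index $J$, uniform on $\{1,\dots,L\}$. The block starts with $L$ rounds, each consisting of an opening step and $k+1$ further steps. Let $\mu$, $t$ and $e$ be the current mean, the time parameter and a fresh normal variable at the opening of round $j$. The opening value is
$$y_j=Q(\mu,e)\ \text{ if } j=J,\qquad y_j=Q^c(\pi_j,\mu,e)\ \text{ otherwise},$$
where
$$\pi_1=\frac1L,\qquad\ell_j=\ell(\mu,y_j),\qquad\ell_j^c=\frac{1-\pi_j\ell_j}{1-\pi_j},\qquad\pi_{j+1}=\pi_j\ell^c_j .$$
As long as $\pi_j\le\pi_0$,
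$$\frac1{\pi_{j+1}}\ge\frac{(1-\pi_j)(1+\pi_j\ell_j)}{\pi_j}\ge\frac1{\pi_j}-1+\frac1{2A}.$$
By induction, $\pi_j\le2A/L\le\pi_0$ for all $j\le L$.

For $j<J$, the further steps are plain. For $j\ge J$, they form a local block with input $m(t,y_j)$. Its reference is $m(t,\Theta(e))$ when $j=J$. When $j>J$ it is $m(t,\bar\mu+e)$, where $\bar\mu$ is the reference output of the previous round. Input and reference differ by at most $a_0$: use (A.4) for $j=J$, and $\lambda(\gamma a_0+C_1\pi_0)\le a_0$ for $j>J$.

After round $L$, append $L'$ local blocks. Each takes as input and reference the output and reference output of its predecessor.

**Step three. Verify the properties.** Properties (B2) and (B3) are inherited from the pieces.

For (B1), condition on $J$ and on the innovations of the earlier pieces. The opening step of round $j$ then has likelihood ratio $\ell_j$ or $\ell_j^c$ relative to the Gaussian chain, and every other piece has ratio one. These ratios involve the past only through $J$ and the earlier $X_i$. The first $i$ rounds therefore have likelihood ratio
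$$Z_i=\frac1L\sum_{j=1}^L\ \prod_{l\le i}\big(\ell_l\mathbf 1_{l=j}+\ell_l^c\mathbf 1_{l\ne j}\big).$$
The contribution of $j=i$ to $Z_{i-1}$ is $\pi_i$. If $Z_{i-1}=1$, then $Z_i=\pi_i\ell_i+(1-\pi_i)\ell_i^c=1$. Since $Z_0=1$, this proves (B1).

No reference depends on $z$. The output of round $L$ is $C_2$-Lipschitz in $z$, with $C_2$ independent of $L'$. The final output is thus $C_2\gamma^{L'}$-Lipschitz, and it remains to take $L'$ large. ∎

**Proof of Theorem 3.1.** Let $N$ be the length of the global block. We place blocks in time with a clock $\tau_i\in\{0,\dots,N\}$. If $\tau_{i-1}<N$, then $\tau_i=\tau_{i-1}+1$. If $\tau_{i-1}=N$, then $\tau_i$ is a fair coin in $\{0,1\}$, read from a separate component of $\eta_i$.

The clock is irreducible and aperiodic. Two copies driven by the same coins never use the same coin before they meet, so they move independently until then and meet almost surely. Merging states one pair at a time gives a finite word of coins that merges all states. This word occurs infinitely often in the past. Hence $\tau_i$ is a stationary function of $\mathcal F_i$, and the number of coins needed to determine it has an exponential tail.

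Given a sequence $\{t_i\}_{i\in\mathbb Z}$ in $[0,1]$, run a global block while the clock passes through $1,\dots,N$, and take a plain step when it shows $0$. A plain step is $\lambda$-Lipschitz. So the map from the input of one block to the input of the next is a $1/2$-Lipschitz map of $I$, and backward iteration defines $\mathcal F_i$-measurable variables $X_i$. By (B3), two parameter sequences give
$$|X_0-X_0'|\le C\sum_{i\le N}2^{-|i|/(N+1)}|t_i-t_i'|. \tag{A.5}$$

Let $G_n(t,\mathcal F_0)$ be $X_0$ for the sequence $t_i=t+(i+1)/n$, projected onto $[0,1]$. For this sequence, $X_i=G_n(t+i/n,\mathcal F_i)$. Conditioning on all the coins and using (B1) and (B2) shows that $G_n$ is Gaussian and admissible. Both pathwise bounds follow from (A.5).

Now resample $\eta_{-j}$. Outside an event of exponentially small probability, the merging word occurs in $(-j,-j/2)$. The two clocks then agree on $[-j/2,0]$, and $X_0$ changes by at most $C2^{-j/(2N+2)}$. On the exceptional event, use $|X_0|\le B+|\epsilon_0|$ and the Cauchy–Schwarz inequality. This gives $\delta(j,q)\le C\varrho^j$. The errors inherit all the bounds because $m$ is Lipschitz. ∎

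### A.2 Growth of folds: proof of Theorem 4.1

For a finite real sequence $x$, define the truncated variation
$$V(x)=\max\sum_l\big(|x_{b_l}-x_{a_l}|-1\big),$$
where the maximum is over all families $a_1<b_1\le a_2<b_2\le\cdots$, including the empty one. The functional $V$ is convex and nonnegative.

Let $t_j=j/n$, $j_0=\lceil n/2\rceil$ and $\nu(t_{n+1})=1$. Put
$$u_j=\nu(t_{j+1})G(t_j,\mathcal F_0),\qquad u_j^-=\nu(t_{j+1})G(t_j,\mathcal F_{-1}),\qquad d=\max_{j_0-1\le j<n}\|u_{j+1}-u_j\|_q .$$
For $j_0\le j\le n$, admissibility gives $\mathbb E(u_j\mid\mathcal F_{-1})=v_j$, where
$$v_j=\nu(t_{j+1})\big(5t_j+4\cos(2\pi u^-_{j-1})\big).$$
Write $v=(v_{j_0},\dots,v_n)$ and $u^-=(u^-_{j_0-1},\dots,u^-_{n-1})$.

**Step one. Noise does not remove variation.** Deleting the last entry of a sequence lowers $V$ by at most the size of the last increment. By Jensen's inequality and stationarity of the innovations,
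$$\mathbb EV(v)\le\mathbb EV(u_{j_0},\dots,u_n)\le\mathbb EV(u^-)+d. \tag{A.6}$$

**Step two. The regression function doubles it.** If $u^-_{j-1}$ is within $1/50$ of $\mathbb Z$, then $v_j\ge(2.5+3.96)/2>3.2$. If it is within $1/50$ of $\mathbb Z+1/2$, then $v_j\le5-3.96<1.2$.

Call an increment of $u^-$ *large* if its size exceeds $1/50$. Consider a stretch without large increments whose endpoint values differ by $\ell$. It passes at least $2\ell-1$ consecutive points of $\frac12\mathbb Z$, and at each first passage it is within $1/50$ of that point. The corresponding stretch of $v$ thus has at least $2(\ell-1)$ non-overlapping swings of size at least $2$. Each contributes at least $1$ to $V(v)$.

Split each pair of an optimal family for $u^-$ at the large increments. A large increment of size $s$ costs at most $s+1\le51s$. If $S$ is the total size of the large increments, we obtain
$$V(v)\ge2V(u^-)-102\,S,\qquad\mathbb ES\le50^{q-1}nd^q. \tag{A.7}$$

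**Step three. There is variation to double.** On an event of probability at least $p_0$, we have $\cos(2\pi u_{n-1}^-)\ge3/4$ and so $v_n\ge8$. For $n\ge20$ we always have $v_{j_0}\le6.75$. Hence $\mathbb EV(v)\ge p_0/4$. Combining this with (A.6) and (A.7),
$$p_0/4\le\mathbb EV(v)\le2d+102\cdot50^{q-1}nd^q .$$
Thus $d\ge cn^{-1/q}$. Since $d$ exceeds the maximum in part (1) by at most $M/n$, part (1) follows.

Part (2) follows from Lemma B.5. Indeed, any Gaussian representation with $|m|\le9$ satisfies (4.2), with $M$ and $p_0$ depending only on $q$.

For part (3), keep the same formula for $v_j$. Now $\mathbb E(u_j\mid\mathcal F_{-1})$ differs from $v_j$ by at most $9$, and only when $|G(t_{j-1},\mathcal F_{-1})|>R$. Since $|V(x)-V(x')|\le2\sum_j|x_j-x_j'|$, the right side of (A.6) increases by at most $36n\exp(-(R-9)^2/2)$. For $n=\lfloor\exp(R^2/4)\rfloor$ this tends to zero as $R\to\infty$. The same argument gives $C/n\ge cn^{-1/q}$, and hence $C\ge c\sqrt n$. ∎

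### A.3 The optimal modulus: proof of Theorem 4.2

By reversing the parameter we may assume $h>0$, and we take $h$ small. For a conditionally Gaussian representation, put
$$X=X_0(t),\qquad Y=X_0(t+h),\qquad D=Y-X,\qquad \mathbb E_0=\mathbb E(\cdot\mid\mathcal F_{-1}).$$
Given $\mathcal F_{-1}$, we have $X\sim\mathcal N(\mu,1)$ and $Y\sim\mathcal N(\mu+a,1)$, which defines $\mu$ and $a$. The next pair
$$(\mu^+,a^+)=\big(f(X),\ m(t+h,Y)-f(X)\big)$$
has the same law as $(\mu,a)$. Moreover $|a|\le2B$ and $|a|^q\le\mathbb E_0|D|^q$.

Put $\Lambda=|a|+h$ and $\alpha(x)=f'(x)a+h\dot f(x)$. Fix $C_0$ so that $|\alpha|+\Lambda\le C_0\Lambda$. The linearized transition operator is
$$\mathcal LU(\mu,a)=\mathbb E_0\big[U(f(X),\alpha(X))\,\mathbf 1_{f'(X)\ne0}\big].$$
Let $r(\varepsilon)=\sup_{\mu\in I}\int_{0<|f'|\le2\varepsilon}\varphi(x-\mu)\,dx$, which tends to zero with $\varepsilon$. The next lemma shows that a coupling can beat the linearized dynamics only by making large jumps.

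**Lemma A.3.** *Let $U:I\times\mathbb R\to\mathbb R$ be convex in its second argument, with $0\le U(\cdot,x)\le C(|x|+h)^p$. Suppose that on $I\times[-C_0\Lambda,C_0\Lambda]$ it is $L$-Lipschitz in the second argument and $L\Lambda$-Lipschitz in the first. Then for $h\le\varepsilon\le1$,*
$$\mathbb E_0U(\mu^+,a^+)\ge\mathcal LU(\mu,a)-Ch^pr(\varepsilon)-CL\,\mathbb E_0\big[\varepsilon(\Lambda+|a^+|)+\varepsilon^{-2q}|D|^q\big].$$
*Here $L$ and $\varepsilon$ may depend on $(\mu,a)$.*

**Proof.** Let $\iota=\min\{1,(|f'|/\varepsilon-1)_+\}$ and
$$\chi(x)=\iota(x)\,\frac{U(f(x),\alpha(x)+\varepsilon\Lambda)-U(f(x),\alpha(x))}{\varepsilon\Lambda}.$$
Then $|\chi|\le L$, $\chi$ is $CL/\varepsilon$-Lipschitz, and $\chi=0$ where $|f'|\le\varepsilon$. The difference quotient is a subgradient at a point within $\varepsilon\Lambda$ of $\alpha(x)$. Since $U\ge\iota U$,
$$U(\mu^+,a^+)\ge\iota(X)U(f(X),\alpha(X))+\chi(X)\big(a^+-\alpha(X)\big)-2L\varepsilon\Lambda .$$
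Where $|f'|\le2\varepsilon$, we have $U(f,\alpha)\le Ch^p+2L\varepsilon\Lambda$. So the first term on the right has conditional mean at least $\mathcal LU-Ch^pr(\varepsilon)-2L\varepsilon\Lambda$.

For the second term, note that
$$a^+-\alpha(X)=f(Y)-f(X)-f'(X)a+O(h^2+h|D|).$$
Let $g'=\chi f'$. The two conditional marginals alone give
$$\mathbb E_0[g(Y)-g(X)]=a\,\mathbb E_0[\chi(X)f'(X)]+O(La^2).$$
Suppose $|D|\le c\varepsilon^2$. Between $X$ and $Y$, either $\chi$ vanishes identically or $f'$ has constant sign. In both cases,
$$\big|g(Y)-g(X)-\chi(X)(f(Y)-f(X))\big|\le CL\varepsilon|f(Y)-f(X)|\le CL\varepsilon(|a^+|+h).$$
If $|D|>c\varepsilon^2$, the left side is at most $CL|D|\le CL\varepsilon^{-2q}|D|^q$. Finally,
$$h^2+h|D|+a^2\le2\varepsilon\Lambda+\varepsilon^{-q}(|D|^q+|a|^q).$$
Adding these bounds proves the lemma. ∎

**Step one. The lower bound for $q<\kappa$.** We have
$$\|m(t+h,X)-f(X)\|_q\le\|a^+\|_q+\lambda\|D\|_q\le(1+\lambda)\|D\|_q .$$
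The left side is at least $ch$, because $\dot f\not\equiv0$.

**Step two. A family of test functions.** Let $H_p$ be the eigenfunction in Lemma B.6. Suppose that $p>1$ and $\rho_p\ge1$, or that $p=1$ and $\rho_1>1$. Then $\rho_{p-1}<\rho_p$, with $\rho_0=1$. A Neumann series for $H_pb$ therefore gives a smooth solution $b$ on $I$ of
$$\rho_pH_p(\mu)b(\mu)=\int H_p(f)\,|f'|^{p-1}\operatorname{sgn}(f')\,\big(\dot f+b(f)\big)\,\varphi(x-\mu)\,dx .$$
Put $U_p(\mu,a)=H_p(\mu)|a+hb(\mu)|^p$ and $Z=(\dot f+b(f))/f'$. Let $\widetilde{\mathbb E}$ refer to the probability density $|f'|^pH_p(f)\varphi(x-\mu)/(\rho_pH_p(\mu))$. Then
$$\mathcal LU_p(\mu,a)=\rho_pH_p(\mu)\,\widetilde{\mathbb E}|a+hZ|^p,\qquad\widetilde{\mathbb E}Z=b(\mu).$$
If $Z$ were a constant $z_0$ on $\{f'\ne0\}$, then $b\equiv z_0$ and $\dot f=-z_0(1-f')$ on that set, contrary to (4.3). Jensen's inequality now gives $\mathcal LU_p\ge\rho_pU_p$, strictly if $p>1$ and $h\neq0$. Also $\mathcal LU_p>0$ unless $a=h=0$. By homogeneity in $(a,h)$ and compactness, $\mathcal LU_p\ge c\Lambda^p$.

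If $\rho_p>1$, it follows that $\mathcal LU_p-U_p\ge c\Lambda^p$. Apply Lemma A.3 with $L=C\Lambda^{p-1}$ and a small constant $\varepsilon$, and take expectations. Stationarity gives $\mathbb EU_p(\mu^+,a^+)=\mathbb EU_p(\mu,a)$, and Hölder's inequality gives $\mathbb E\Lambda^{p-1}|a^+|\le\mathbb E\Lambda^p$. Hence
$$h^p\le\mathbb E\Lambda^p\le C_p\,\mathbb E|D|^q\qquad\text{whenever }p\ge1\text{ and }\rho_p>1. \tag{A.8}$$
This proves the lower bound when $\rho_1>1$, with $p=1$. It also proves it when $\rho_1=1$, with $p>1$ arbitrary.

**Step three. The lower bound for $1<\kappa<q$.** For $1<\kappa\le q$ and a large constant $K$, put
$$U^*=\big(U_\kappa-h^{\kappa-1}H_1(\mu)|a|-Kh^\kappa\big)_+,\qquad U=U_\kappa+U^*.$$
The function $U^*$ is convex in $a$ on each half-line and vanishes near zero, so it is convex. Where $U^*>0$, the ratio $|a|/h$ is large, and
$$\mathcal LU^*-U^*\ge h^{\kappa-1}\big((1-\rho_1)H_1(\mu)|a|-Ch\big)\ge h^\kappa .$$
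Where $U^*=0$, the ratio $|a|/h$ is bounded. There the strict Jensen inequality and compactness give $\mathcal LU_\kappa-U_\kappa\ge ch^\kappa$. Both differences are nonnegative everywhere, so
$$\mathcal LU\ge U+ch^\kappa. \tag{A.9}$$

Apply Lemma A.3 with $L=C\Lambda^{\kappa-1}$ and $\varepsilon=\varepsilon_0\Lambda^\theta$, where $\theta=(\kappa-1)/(2q)$. Choose $\varepsilon_0$ so small that the term containing $r(\varepsilon)$ is absorbed by $ch^\kappa$. Since $L\varepsilon^{-2q}$ is bounded,
$$h^\kappa\le C\,\mathbb E\Lambda^{\kappa+\theta}+C\,\mathbb E|D|^q\le C\,\mathbb E|D|^q,$$
where the last inequality uses (A.8).

**Step four. The lower bound for $q=\kappa$.** We may assume $\mathbb E|D|^q\le h^q\log(1/h)$, so that $\mathbb E\Lambda\le2h\log(1/h)$. Take $\varepsilon=h^{1/(4q)}$ and a large constant $C_1$. For $C_1\le T/h\le\varepsilon^{-1/(2\kappa)}$, put
$$U^T(\mu,a)=\min_{a'}\big\{U(\mu,a')+T^{\kappa-1}|a-a'|\big\}.$$
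This function is convex and $T^{\kappa-1}$-Lipschitz in $a$, and $0\le U^T\le U$. Since $U(\mu,-hb(\mu))=0$, we have $U^T\le CT^{\kappa-1}\Lambda$. The minimizer therefore satisfies $(|a'|+h)^\kappa\le CT^{\kappa-1}\Lambda$, and $U^T$ is $CT^{\kappa-1}\Lambda$-Lipschitz in $\mu$.

Lemma A.3 applies with $L=CT^{\kappa-1}$. Its error terms have expectation at most
$$Ch^\kappa\big(r(\varepsilon)+\varepsilon^{1/2}\log(1/h)\big)=o(h^\kappa).$$
We have $U^T=U$ when $\Lambda/T$ is small. So (A.9) yields
$$\mathcal LU^T-U^T\ge ch^\kappa-CT^{\kappa-1}|a|\mathbf 1_{|a|>cT}.$$
Hence $h^\kappa\le CT^{\kappa-1}\mathbb E|a|\mathbf 1_{|a|>cT}$. The number of dyadic values of $T$ in our range is of order $\log(1/h)$. Summing over them gives
$$h^\kappa\log(1/h)\le C\,\mathbb E|a|^\kappa\le C\,\mathbb E|D|^q .$$

**Step five. The upper bounds.** For $\kappa=1$, use Lemma B.5. Suppose $\kappa>1$. For $p\ge1$, define the metric $d_p(\mu,\mu')=|\int_\mu^{\mu'}H_p^{1/p}|$ on $I$, and let $w_p=|f'|H_p(f)^{1/p}$. For a standard normal $e$ and $\mu<\mu'$, Minkowski's inequality gives
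$$\big\|d_p\big(f(\mu+e),f(\mu'+e)\big)\big\|_p\le\int_\mu^{\mu'}\|w_p(u+e)\|_p\,du=\rho_p^{1/p}d_p(\mu,\mu'). \tag{A.10}$$
For $p=1$ this is a contraction in mean. By continuity, the same computation with the same metric gives a contraction for all parameters near $t$. For these parameters, backward iteration defines a representation driven by common Gaussian errors. For the other parameters, use Lemma B.5 with separate components of the innovations.

Now $D=a$. Write $d=d_p(\mu,\mu+a)\asymp|a|$ and $\tilde d=d_p(f(X),f(Y))$. The next value of $d$ has the same law as $d$ and is within $Ch$ of $\tilde d$. So $\|d\|_p\le\rho_p^{1/p}\|d\|_p+Ch$, and $\|a\|_p\le C_ph$ for $1\le p<\kappa$. This settles $q<\kappa$.

Let $\kappa\le q$. The bound just proved gives, uniformly in $p\in[1,\kappa]$,
$$\mathbb Ed^p-\mathbb E\tilde d^{\,p}\le Ch\,\mathbb E|a|^{p-1}+Ch^p\le Ch^p. \tag{A.11}$$
Convexity of $p\mapsto\rho_p$ gives $1-\rho_p\ge c(\kappa-p)$. By (A.10) and (A.11), $\mathbb E|a|^p\le Ch^p/(\kappa-p)$. Since $a$ is bounded, the choice $p=\kappa-1/\log(1/h)$ settles $q=\kappa$.

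Finally let $q>\kappa$. For $p=\kappa$, inequality (A.10) is strict. Equality would make all small translates of the bounded continuous function $w_\kappa$ proportional, hence equal. Then $w_\kappa$ would be constant, although $f'\not\equiv0$ and $\inf|f'|=0$. By compactness and (A.11), $\mathbb P(|a|\ge a_*)\le Ch^\kappa$ for each fixed $a_*>0$.

Now take $p=q$. As $a\to0$, $\mathbb E_0\tilde d^{\,q}/d^q\to\rho_q>1$ uniformly in $\mu$. So for some $\rho>1$ and small $a_*$,
$$\rho\|d\|_q-C\,\mathbb P(|a|\ge a_*)^{1/q}\le\|\tilde d\|_q\le\|d\|_q+Ch .$$
Therefore $\mathbb E|D|^q\le Ch^\kappa$. ∎

## B Some auxiliary lemmas

**Lemma B.1.** *Let $\mathcal H(\vartheta,y)=\Phi(y-\mu(\vartheta))+\Xi(\vartheta,y)$ with $\mu(\vartheta)\in I$. Suppose $\mu$ and $\Xi$ are $C^1$ with bounded derivatives, $\Xi$ vanishes for $y$ outside a fixed compact set, and $\partial_y\mathcal H\ge\varphi(y-\mu)/2$. Then $\mathcal H(\vartheta,\cdot)$ is a distribution function with mean $\mu-\int\Xi\,dy$. The $\vartheta$-derivatives of its quantiles are bounded uniformly in the level.*

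**Proof.** The formula for the mean follows by integration by parts. The derivative of a quantile is $-\partial_\vartheta\mathcal H/\partial_y\mathcal H$. It is bounded on the compact set and equals $\partial_\vartheta\mu$ outside it. ∎

**Lemma B.2.** *Under Assumptions S and F, for every $\varepsilon>0$ there is a smooth compactly supported $\chi\ge0$ on $[0,1]\times\mathbb R$ with $\int\chi(t,y)\,dy=1$ and $|m_x(t,y)|\chi(t,y)\le\varepsilon\varphi(|y|+B)$.*

**Proof.** Fix $t_0$ and a zero $y_0$ of $m_x(t_0,\cdot)$. Then $|m_x(t_0,y)|\le C|y-y_0|$. Since $1/|y-y_0|$ is not integrable, there are smooth densities on $[y_0-1,y_0+1]$ for which $\sup_y|y-y_0|\chi(y)$ is arbitrarily small. One of them works for all $t$ near $t_0$. Combine finitely many such densities with a smooth partition of unity in $t$. ∎

**Lemma B.3.** *Under Assumptions S and F, the function $v=\mathbb E_e(\varphi_F\partial_zF)/\mathbb E_e\varphi_F$ in the proof of Lemma A.1 satisfies $[\varphi_Fv]\to0$ as $k\to\infty$.*

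**Proof.** Let $Y=F+e_{k+1}$, with an independent standard normal $e_{k+1}$. Since $Y$ depends on $(z,e_1)$ only through $z+e_1$, the numerator of $v$ is
$$\partial_z\mathbb P(Y>y)=\mathbb E(e_1\mathbf 1_{Y>y}).$$
Any two transition laws are within total variation distance $\varrho_0<1$. So $\mathbb P(Y>y\mid e_1)$ has oscillation at most $\varrho_0^k$, and $v\to0$ uniformly for $y$ in compact sets.

For $y\ge0$, the bound on Mills' ratio gives
$$|\mathbb E(e_1\mathbf 1_{Y>y})|\le(y+B)\,\mathbb E_e\big(1-\Phi(y-F)\big)+2\varphi(y+B)\le C\,\mathbb E_e\varphi_F .$$
For $y<0$, argue in the same way with $\{Y\le y\}$. Thus $|v|\le C$ for all $k$, and flatness at infinity completes the proof. ∎

**Lemma B.4.** *Let $R$ be a $C^2$ function of $e\in\mathbb R^k$, supported in a fixed cube, with $\mathbb E_eR=0$. Then $R=\sum_j(\partial_{e_j}g_j-e_jg_j)$ for functions $g_j$ supported in the cube. The map $R\mapsto g_j$ is linear, preserves joint $C^2$ smoothness in $e$ and any parameters, and commutes with integration over parameters.*

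**Proof.** Let $\varphi_k$ be the standard normal density on $\mathbb R^k$, and let $\xi$ be a smooth density supported in the side of the cube. Put
$$r_j=\xi(e_{j+1})\cdots\xi(e_k)\int\varphi_kR\,de_{j+1}\cdots de_k .$$
Then $r_0=0$, $r_k=\varphi_kR$ and $\int(r_j-r_{j-1})\,de_j=0$. Let $\varphi_kg_j$ be the primitive of $r_j-r_{j-1}$ in $e_j$ that vanishes at $-\infty$. ∎

**Lemma B.5.** *Suppose $|m|\le B$ and $|m(t,x)-m(s,x)|\le C(1+|x|)|t-s|$. For every $n\le\infty$ there is a conditionally Gaussian representation with $\mathbb E|X_0(t)-X_0(s)|^q\le C|t-s|$, uniformly in $n$.*

**Proof.** Let $\eta_i$ be an i.i.d. sequence of points, uniform under the graph of $\max_{\mu\in I}\varphi(\cdot-\mu)$. Let $S(\mu,\eta_i)$ be the abscissa of the first point under the graph of $\varphi(\cdot-\mu)$. It has law $\mathcal N(\mu,1)$.

With a fixed probability $p_1>0$, the very first point lies under all these graphs, and then $S$ does not depend on $\mu$. Starting from the most recent such time defines
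$$X_i(t)=S\big(m(t,X_{i-1}(t-1/n)),\eta_i\big).$$

The values $S=S(\mu,\eta_i)$ and $S'=S(\mu',\eta_i)$ differ only if the first point under either graph lies under just one of them. In that case the other value is a fresh draw. Hence
$$\mathbb P(S\ne S')+\mathbb E|S-S'|^q\le C\int(1+|x|^q)\,|\varphi(x-\mu)-\varphi(x-\mu')|\,dx\le C|\mu-\mu'| .$$
Let $\pi_i=\mathbb P\big(X_i(t+i/n)\ne X_i(s+i/n)\big)$. Then $\pi_i\le(1-p_1)\pi_{i-1}+C|t-s|$, so $\pi_i\le C|t-s|$. One more application of the last display gives $\mathbb E|X_0(t)-X_0(s)|^q\le C\pi_{-1}+C|t-s|$. ∎

**Lemma B.6.** *Suppose Assumption S holds and $f'\not\equiv0$. For $p>0$, the limit $\rho_p$ exists and is the spectral radius of the operator*
$$\mathcal K_pH(\mu)=\int|f'(x)|^pH(f(x))\,\varphi(x-\mu)\,dx$$
*on $C(I)$. There is a smooth $H_p$ with $\mathcal K_pH_p=\rho_pH_p$ and $c\le H_p\le1$, locally uniformly in $p$. The function $\log\rho_p$ is convex, and $\rho_p^{1/p}$ is strictly increasing.*

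**Proof.** The operator is positive and compact. Its spectral radius $\rho$ is positive because $\mathcal K_p1\ge c$. The Krein–Rutman theorem [9] states that such an operator has a nonnegative, nonzero eigenfunction for the eigenvalue $\rho$. Call it $H_p$ and normalize its maximum to one.

As a Gaussian convolution, $H_p$ is smooth. The Cauchy–Schwarz inequality gives
$$(\rho H_p(\mu'))^2\le\rho H_p(\mu)\,\lambda^p\exp(4B^2),\qquad \mu,\mu'\in I,$$
so $H_p\ge\rho\lambda^{-p}\exp(-4B^2)$. It follows that $\mathcal K_p^k1\asymp\rho^k$, and therefore $\rho=\rho_p$. Hölder's inequality shows that $\log\rho_p$ is convex, hence continuous. The lower bound on $H_p$ is thus locally uniform.

The function $|f'|^pH_p(f)$ is not constant, because boundedness of $f$ forces $\inf|f'|=0$. For $s>1$, the strict Jensen inequality gives $\mathcal K_{sp}(H_p^s)>\rho_p^sH_p^s$ on $I$. Hence $\rho_{sp}>\rho_p^s$. ∎
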